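# The price of degree correction in multi-layer bipartite networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for the multi-layer degree-corrected stochastic co-block model deteriorate polynomially as the degree parameters spread out. We determine how much of this loss is unavoidable by finding, up to constant factors, the minimax sparsity threshold for recovering the row communities. We assume fixed numbers of communities of comparable sizes, the usual eigenvalue condition, and a layer-averaged connectivity matrix with entries bounded away from zero. The lower bound also needs equally many row and column communities, or a sufficiently large constant number of layers. Under these conditions, heterogeneity among the rows costs only a constant factor. So does heterogeneity among the columns when there are two column communities. With three or more, it can cost a polynomial factor. For one layer with $n_r$ rows and $n_c\ge n_r$ columns, the threshold moves from $(n_rn_c)^{-1/2}$ to $n_r^{-3/4}n_c^{-1/4}$. A semidefinite program that does not know the degree parameters attains the threshold when the number of layers is bounded. For any number of layers, an exhaustive version attains the threshold, and the polynomial-time version matches a lower bound for degree-$D$ polynomials up to a factor $\sqrt D$.

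## 1. Introduction

A multi-layer bipartite network records several kinds of links between the same two sets of nodes, such as customers and products observed through several channels. The two sets often have very different sizes, and degrees vary widely within each. This paper studies how these two features interact in community detection.

For undirected multi-layer block models, Lei and Lin (2023) introduced the debiased sum of squared adjacency matrices. Lei, Zhang and Zhu (2024) found the statistical and low-degree thresholds of a two-block model without degree correction. Agterberg, Lubberts and Arroyo (2022) treated layer-specific degree parameters, and Su et al. (2023) treated directed layers. Qing (2024) extended the co-block model of Rohe, Qin and Yu (2016) to $L$ bipartite layers with shared degree parameters. For boundedly many balanced communities, the row error bound stated in Theorem 1 of that paper is, in the worst case, of order

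$$
\frac{\kappa_r^4\,\kappa^2\log(n_r+n_c+L)}{\rho^2n_rn_cL}+\frac{\kappa_r^6\,\kappa^4}{n_r^2}. \tag{1}
$$

Here $\rho$ is the product of the smallest row and column degree parameters. The numbers $\kappa_r$ and $\kappa$ are the ratios of the largest to the smallest parameter among rows and among columns.

For one wide bipartite layer without degree correction, the critical density has order $(n_rn_c)^{-1/2}$ (Florescu and Perkins, 2016). Ndaoud, Sigalla and Tsybakov (2022) and Braun and Tyagi (2023) obtained exact recovery within a logarithmic factor of this density. Qing (2026) proved exact recovery with degree correction, again under conditions polynomial in $\kappa_r$ and $\kappa$. The minimax theory of Gao et al. (2018) and Ke and Wang (2022) concerns undirected networks, where a large degree parameter can be recognized from the observed degree. In a wide bipartite network this is no longer so, because a typical column may have no edge at all.

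Under the assumptions of Section 2, our contributions are the following.

- We prove a lower bound showing that *increasing* some column parameters can make recovery impossible at densities polynomially above the homogeneous threshold. The bound requires equally many row and column communities or a constant number of layers. For comparison, the monotone adversary of Moitra, Perry and Wein (2016) shifts the two-block detection threshold by a constant factor.
- We prove a matching upper bound with no logarithmic factor. As a condition for recovery, (1) can therefore be freed of $\kappa_r$, the logarithm and the second term, once the necessary condition of large row degrees is added. The factor $\kappa^2$ can be capped but cannot be removed.
- We show that the price is paid with three or more column communities and disappears with two. With one layer, it is paid by almost every connectivity matrix having at least three columns.

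To our knowledge, neither the new threshold nor this dichotomy has appeared before.

Section 2 gives the model, Section 3 the algorithm and Section 4 the main theorems. Section 5 contains examples and Section 6 concludes. Proofs are in Appendix A.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $M'$ for the transpose of $M$. Let $\|M\|_{\infty\to1}=\max x'M\bar x$ over vectors with entries in $[-1,1]$. Let $\|M\|_G=\max\sum_{i,k}M(i,k)\langle a_i,b_k\rangle$ over unit vectors $a_i,b_k$. This norm is semidefinite representable, and Grothendieck's inequality gives $\|M\|_{\infty\to1}\le\|M\|_G\le2\|M\|_{\infty\to1}$ (see Alon and Naor, 2006). The symbols $\lesssim,\gtrsim,\asymp$ hide constants that do not depend on $n_r,n_c,L,\rho,\kappa$.

## 2. The model and its parameter class

Fix $K_r,K_c\ge2$ and $\beta\in(0,1)$. Row $i$ has a label $g_i\in[K_r]$ and a degree parameter $\theta_i\in(0,1]$. Column $j$ has a label $h_j\in[K_c]$ and a degree parameter $\phi_j\in(0,1]$. Given $B_1,\dots,B_L\in[0,1]^{K_r\times K_c}$, we observe independent entries

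$$
A_l(i,j)\sim\mathrm{Bernoulli}\big(\theta_i\phi_jB_l(g_i,h_j)\big).
$$

**Assumption 1.** Each row community has at least $\beta n_r$ nodes, and each column community has at least $\beta n_c$ nodes.

**Assumption 2.** $\lambda_{\min}(\sum_lB_lB_l')\ge\beta L$ and $\lambda_{\min}(\sum_lB_l'B_l)\ge\beta L$.

**Assumption 3.** Every entry of $\sum_lB_l$ is at least $\beta L$.

Assumption 2 is that of Qing (2024). Assumption 3 is additional; Remark 1 gives an alternative to it.

**Definition 1.** For $\rho\in(0,1]$ and $\kappa\in[1,\infty]$, the class $\mathcal P(\rho,\kappa)$ consists of all parameters satisfying Assumptions 1–3 and

$$
\theta_{\min}\phi_{\min}\ge\rho,\qquad \phi_{\max}\le\kappa\,\phi_{\min}.
$$

The ratio $\theta_{\max}/\theta_{\min}$ is unrestricted. As in Qing (2024), the degree parameters may depend on the labels.

The loss $\mathrm{err}(\hat g)$ is the fraction of misclassified rows under the best relabelling. By Assumption 1, it is within a factor $1/\beta$ of the clustering error used by Qing (2024). Results for columns follow by transposition.

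## 3. Algorithm

The algorithm first deletes edges at random to even out the degrees, a form of regularization in the spirit of Le, Levina and Vershynin (2017). Afterwards, the informative part of the Gram matrix may still be polynomially smaller than its leading part. We therefore look for a matrix $X$ that leaves the Gram matrix unchanged, which avoids any dependence on its condition number.

Let $\mathcal X$ be the set of square matrices with nonnegative entries, unit column sums and $\sum_i\max_kX(i,k)\le K_r$. This is a $k$-median type relaxation. Bittorf et al. (2012) used a related self-representation program for nonnegative matrix factorization. The use of Grothendieck's inequality for sparse networks is due to Guédon and Vershynin (2016).

**Lemma 1.** *Let $\mu_1,\dots,\mu_{K_r}$ be probability vectors with disjoint supports. For $X\in\mathcal X$ put $\Delta(X)=\max_a\|X\mu_a-\mu_a\|_1$. Then, for every $a$,*

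$$
\sum_k\mu_a(k)\,\|X(:,k)-\mu_a\|_1\le(K_r+1)\Delta(X).
$$

To *level* a node set $V$ with observed degrees $\hat d_v$, let $q$ be the $\lceil\gamma|V|\rceil$-th smallest of the numbers $1+\hat d_v$. Then keep each edge at $v$ independently with probability $\min\{1,q/(1+\hat d_v)\}$.

For a column set $J_1$, a *design* consists of a partition of $J_1\times[L]$ into groups $f$ and a family $\mathcal Y$ of weights. We use a polynomial design P and an exhaustive design E. The table also defines two numbers $F$ and $H$.

| Design | Groups $f$ | Weights $y\in\mathcal Y$ | $F$ | $H$ |
|---|---|---|---|---|
| P | $\{(j,l)\}$ | $y_{jl}=1$ | $n_cL$ | $n_r$ |
| E, if $L\le n_c$ | $\{j\}\times[L]$ | $y_{jl}=y_l\in\{\pm1\}$ | $n_c$ | $n_r+L$ |
| E, if $L>n_c$ | $J_1\times\{l\}$ | $y_{jl}=y_j\in\{0,1\}$ | $L$ | $n_r+n_c$ |

**Algorithm 1 (levelled semidefinite clustering).** The input is $A_1,\dots,A_L$, the numbers $K_r,K_c$, an accuracy $\gamma$ and a design.

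1. Put each column in $J_0$ or $J_1$ with probability $1/2$. Put each row in $I_0,I_1,I_2$ with probabilities $\gamma,1-2\gamma,\gamma$. All choices are independent.
2. Level all rows, using their total degrees into $J_0$ over all layers.
3. Level $J_1$, using the total degrees $\hat d_j$ into $I_0$ that remain after Step 2. Let $q_c$ be the value of $q$ in this step, and let $\tilde A_l$ be the resulting matrices.
4. For $y\in\mathcal Y$ form
$$
W_y=\sum_f\Big(\sum_{(j,l)\in f}y_{jl}\tilde A_l(I_1,j)\Big)\Big(\sum_{(j,l)\in f}y_{jl}\tilde A_l(I_2,j)\Big)'.
$$
5. Find $\hat X\in\mathcal X$, indexed by $I_1$, that minimizes $\Phi(X)=\max_y\|(I-X)W_y\|_G$ to within an additive error of one. If $K_c=2$ and $q_c=1$, minimize (2) below instead.
6. By enumeration, choose $K_r$ columns of $\hat X$ as centers so as to minimize the total $\ell_1$ distance from the columns to their nearest centers. Label $I_1$ accordingly and the other rows arbitrarily.

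For the exceptional case of Step 5, define $I_1\times[L]$ matrices

$$
V_1(i,l)=\sum_{j\in J_1}\tilde A_l(i,j),\qquad V_2(i,l)=\sum_{j\in J_1:\,\hat d_j\ge1}\tilde A_l(i,j).
$$

Let $N_t$ be one plus the sum of the entries of $V_t$. The objective is then

$$
\max\Big\{\frac{F\,\Phi(X)}{n_c\sqrt{N_2}},\ \frac{\|(I-X)V_1\|_G}{\sqrt{N_1}},\ \frac{\|(I-X)V_2\|_G}{\sqrt{N_2}}\Big\}. \tag{2}
$$

Under design P there is a single $W_y$, an off-diagonal block of $\sum_l\tilde A_l\tilde A_l'$. Step 5 is then a semidefinite program of polynomial size, and the algorithm runs in polynomial time.

## 4. Theoretical properties

Put $m=\rho n_rn_cL$ and $\delta=m/n_c$. These are the orders of the number of edges and of a column's degree when all degree parameters are minimal. Define

$$
m_{\rm eff}=\frac m{\tilde\kappa},\qquad
\tilde\kappa=\begin{cases}1,&K_c=2,\\ \min\{\kappa,\ \max(1,1/\delta)\},&K_c\ge3,\end{cases}
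$$

$$
m_{\rm stat}=\sqrt{(n_r+n_c)(n_r+L)},\qquad m_{\rm poly}=\sqrt{n_r(n_r+n_cL)}.
$$

Assumption 2 cannot hold if $K_r\ne K_c$ and $L$ is too small. For the lower bound we assume

$$
K_r=K_c\quad\text{or}\quad L\ge(K_r-1)(K_c-1). \tag{3}
$$

The lower bound uses the following prior $\Pi$. Let $\mathbf J$ be the all-ones matrix of size $(K_r-1)\times(K_c-1)$. If $K_r=K_c$, put $\bar B_l=(\mathbf J+I)/2$. Otherwise let $\bar B_l$ cycle through the matrices $(\mathbf J+E_{ab})/2$, where the $E_{ab}$ are the matrix units. Obtain $Q_l$ by duplicating the first row and the first column of $\bar B_l$. Let $u_r\in\mathbb R^{K_r}$ and $u_c\in\mathbb R^{K_c}$ both have the form $(1,-1,0,\dots,0)'$.

Draw all labels and signs $s_l\in\{\pm1\}$ independently and uniformly, and set

$$
B_l=\tfrac12Q_l+\tfrac14Q_l(1,1)\,s_l\,u_ru_c',\qquad\theta_i=1,\qquad
\phi_j=\begin{cases}\tilde\kappa\rho,&h_j=3,\\ \rho,&h_j\ne3.\end{cases}
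$$

Following Schramm and Wein (2022), let

$$
\mathrm{Corr}_D=\sup\big\{\mathbb E_\Pi[p(A)\,u_r(g_1)u_r(g_2)]:\ \deg p\le D,\ \mathbb E_\Pi\, p(A)^2\le1\big\}.
$$

This measures how well degree-$D$ polynomials separate the first two row communities. The case $D=\infty$ covers all functions of the data.

**Theorem 1.** *Assume (3). There are $\beta_0,c,C,n_0>0$, depending only on $K_r,K_c$, such that for $n_r,n_c\ge n_0$ and all $\rho,\kappa$ and $D\ge1$,*

$$
\mathrm{Corr}_\infty^2\le C\,\frac{m_{\rm eff}}{m_{\rm stat}},\qquad
\mathrm{Corr}_D^2\le C\sqrt D\,\frac{m_{\rm eff}}{m_{\rm poly}}.
$$

*If $\beta\le\beta_0$, then $\Pi(\mathcal P(\rho,\kappa))\to1$ as $n_r,n_c\to\infty$. If also $m_{\rm eff}\le c\,m_{\rm stat}$, then*

$$
\inf_{\hat g}\sup_{\mathcal P(\rho,\kappa)}\mathbb E\,\mathrm{err}(\hat g)\ge\frac1{2K_r^2}.
$$

**Theorem 2.** *Let $\varepsilon\in(0,1)$ and $\gamma=\min(\varepsilon,\beta)/40$. There are $C_\varepsilon,n_0$, depending only on $\varepsilon,\beta,K_r,K_c$, with the following property. For $n_r,n_c\ge n_0$ and all $L,\rho,\kappa$, Algorithm 1 satisfies $\sup_{\mathcal P(\rho,\kappa)}\mathbb E\,\mathrm{err}(\hat g)\le\varepsilon$*

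- *under design E, if $m_{\rm eff}\ge C_\varepsilon m_{\rm stat}$;*
- *under design P, if $m_{\rm eff}\ge C_\varepsilon m_{\rm poly}$.*

*The second inequality of Assumption 2 is not needed for this.*

The minimax threshold is therefore $m_{\rm eff}\asymp m_{\rm stat}$. For bounded $L$ we have $m_{\rm poly}\asymp m_{\rm stat}$, so it is attained in polynomial time. For growing $L$, the bound on $\mathrm{Corr}_D$ is evidence that design P is nearly optimal among efficient methods. It is not a proof of hardness for all algorithms. Design E also answers the bipartite version of a question of Lei, Zhang and Zhu (2024, Section 5), who asked for a statistically optimal method for general connectivity matrices.

If $n_c\lesssim n_r$, then $m\gtrsim m_{\rm stat}$ forces $\delta\gtrsim1$, and heterogeneity costs only a constant. Wide networks behave differently. For $K_c\ge3$ we have $m_{\rm eff}=n_c\max\{\delta/\kappa,\min(\delta,\delta^2)\}$, and solving for $\rho$ gives the following.

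**Corollary 1.** *Let $n_c\ge n_rL$. Put $x_{\rm stat}=(n_r+L)/n_c$ and $x_{\rm poly}=n_rL/n_c$. With $x$ equal to either quantity, the corresponding threshold in Theorems 1 and 2 is*

$$
\rho\asymp\frac{x^{1/2}}{n_rL}\quad\text{if }K_c=2,\qquad\qquad
\rho\asymp\frac{\min\{\kappa x^{1/2},\,x^{1/4}\}}{n_rL}\quad\text{if }K_c\ge3.
$$

The intuition is as follows. When $\delta<1$, about $n_c\delta^2$ informative columns have two edges. Raising a third community to degree one creates about $n_c$ uninformative columns that look the same. The informative fraction is then $\delta^2$, so the data are worth $n_c\delta^4$ clean pairs. Raising that community further would expose it. If $\phi$ were known, thinning would reduce the model to $\kappa=1$, so the loss comes entirely from not knowing $\phi$.

**Remark 1.** If $\theta_{\min}\ge\beta\theta_{\max}$, then Theorem 2 holds under Assumptions 1 and 2 alone, with Step 2 omitted. The rest of its proof uses Assumption 3 only through $\sum_{l,a}B_l(a,b)\ge\beta L$, which follows from the second inequality of Assumption 2.

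## 5. Examples

### 5.1. One layer with a known connectivity matrix

The loss does not depend on the symmetry built into $\Pi$.

**Theorem 3.** *Let $L=1$ and fix $B\in(0,1]^{K_r\times K_c}$. Suppose the ratios $B(1,b)/B(2,b)$ take at least three distinct values. Draw the labels independently and uniformly. There are $c,C>0$, depending on $B$, such that the following holds for $n_r\ge2$ and $\rho\le c/n_r$. For some degree parameters that are constant on communities and satisfy $\theta_{\min}\phi_{\min}\ge\rho$, every estimator has*

$$
\mathbb E\,\mathrm{err}(\hat g)\ge c\exp(-C\rho^4n_r^3n_c).
$$

For $K_c\ge3$, the hypothesis holds for almost every $B$. It also holds for every square $B$ with one positive value on the diagonal and a different positive value elsewhere.

**Corollary 2.** *Let $B$ be as in Theorem 3 and have rank $K_r$. Let $n_r\to\infty$ and $n_c/n_r\to\infty$. Consider all labels satisfying Assumption 1, with $\beta<1/K_c$, and all degree parameters with $\theta_{\min}\phi_{\min}\ge\rho$. Uniformly consistent recovery of the rows is possible if and only if $\rho^4n_r^3n_c\to\infty$. It is then possible in polynomial time.*

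### 5.2. Tall networks

Take $K_r=K_c=2$, $L=\kappa=1$, $n_r=n^4$, $n_c=n$ and $\rho=n^{-2}$. Under $\Pi$, the assumptions of Qing (2024) hold and (1) tends to zero. However, $m/m_{\rm stat}\to0$, so Theorem 1 rules out consistency. Indeed, most rows are isolated.

Theorem 1 and Corollary 1 of that paper therefore need an additional degree condition. The proof of its Lemma 2 applies the matrix Bernstein inequality to products $A_l(i,k)A_l(j,k)$, which are not independent. We do not use those results.

## 6. Conclusion

Under Assumptions 1–3 and condition (3), unknown degree parameters divide the effective number of edges by $\tilde\kappa$, up to constants. This factor is unbounded only when there are at least three column communities and the smallest column degrees tend to zero. Sharp constants and growing numbers of communities remain open. So does the removal of Assumption 3 when row heterogeneity is unbounded.

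## Appendix A. Proofs

### A.1. Proof of Lemma 1

Write $\Delta=\Delta(X)$, let $S_a$ be the support of $\mu_a$, and put $p_i=\max_kX(i,k)$. Then $p\ge X\mu_a$ entrywise. Since $X\mu_a$ is a probability vector, $\sum_i(\mu_a-X\mu_a)_+(i)\le\Delta/2$.

Hence $p(S_b)\ge(X\mu_b)(S_b)\ge1-\Delta/2$ for every $b$. Because $\sum_ip_i\le K_r$, it follows that $p(S_a)\le1+(K_r-1)\Delta/2$. For every $k$,

$$
\tfrac12\|X(:,k)-\mu_a\|_1=\sum_{i\in S_a}(\mu_a(i)-X(i,k))_+\le\sum_{i\in S_a}(\mu_a(i)-p_i)_++\sum_{i\in S_a}(p_i-X(i,k)).
$$

The first sum on the right is at most $\Delta/2$. The $\mu_a$-average over $k$ of the second is $p(S_a)-(X\mu_a)(S_a)\le K_r\Delta/2$. ∎

### A.2. Proof of Theorem 1

Call a set of triples $e=(i,j,l)$ a *link* if rows 1 and 2 occur in it an odd number of times, while every other row, every column and every layer occurs an even number of times. For $D=\infty$, the next lemma is an information-percolation bound of the kind proved by Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020). We give a proof that keeps track of the degree.

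**Lemma 2.** *Let $\sigma_i,\tau_j,s_l$ be uniform signs and $\xi_e$ be arbitrary random signs, all independent. For $e$ in a fixed set of triples, let $Y_e=\sigma_i\tau_js_l\xi_e$. Declare each such $e$ open independently with probability $(\mathbb E\xi_e)^2$. For every polynomial $p$ of degree at most $D$,*

$$
(\mathbb E[p(Y)\sigma_1\sigma_2])^2\le\mathbb E\,p(Y)^2\cdot\mathbb P(\text{some link of size at most }D\text{ is open}).
$$

*Proof.* We may take $p$ multilinear. Then $G(\xi)=\mathbb E[p(Y)\sigma_1\sigma_2\mid\xi]$ is a linear combination of monomials indexed by links of size at most $D$, and $\mathbb EG^2\le\mathbb Ep^2$.

Average $G$ over the $\xi_e$ that have mean zero. This preserves $\mathbb EG$ and does not increase $\mathbb EG^2$. Replace each remaining $\xi_e$ by $\mathbf 1\{e\text{ open}\}/\mathbb E\xi_e$, which has the same first two moments. By multilinearity and independence, $\mathbb EG$ and $\mathbb EG^2$ do not change. The resulting variable vanishes unless a link of size at most $D$ is open, so Cauchy–Schwarz finishes the proof. ∎

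**The prior lies in the class.** By (3), both $\sum_l\bar B_l\bar B_l'$ and $\sum_l\bar B_l'\bar B_l$ have smallest eigenvalue $\gtrsim L$. In the cyclic case this holds because the matrices $\mathbf J+E_{ab}$ span all matrices. Since $Q_lu_c=0$,

$$
B_lB_l'=\tfrac14Q_lQ_l'+\tfrac18Q_l(1,1)^2u_ru_r'.
$$

Summed over $l$, the first term annihilates $u_r$ and is $\gtrsim L$ on $u_r^\perp$. The second term is $\gtrsim L$ in the direction $u_r$. The same argument applies to $B_l'B_l$.

All entries of $B_l$ lie in $[1/8,3/4]$. If $\tilde\kappa>1$, then $\tilde\kappa\rho\le1/(n_rL)\le1$. For small $\beta$, Assumption 1 holds with probability tending to one. Thus $\Pi(\mathcal P(\rho,\kappa))\to1$.

**A representation of the data.** Call $\max(g_i,2)$ and $\max(h_j,2)$ the coarse labels. Give all rows and columns independent uniform signs $\sigma_i,\tau_j$. When the coarse label is 2, the sign $+1$ selects community 1 and the sign $-1$ selects community 2.

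Mark each triple $e=(i,j,l)$ independently with probability $\phi_jQ_l(g_i,h_j)$. This probability depends only on the coarse labels. For marked $e$, let $Y_e=\sigma_i\tau_js_l$ if $h_j\le2$, and let $Y_e$ be an independent uniform sign otherwise. Let $\zeta_e$ be independent signs with mean $1/2$ if $g_i\le2$ and mean zero otherwise. Then

$$
A_l(i,j)=\mathbf 1\{e\text{ marked}\}\,(1+\zeta_eY_e)/2
$$

has the law prescribed by $\Pi$.

Let $\mathcal G$ consist of the coarse row labels, the marks and $\zeta$. Given $\mathcal G$, the data are affine in $Y$, and the target $u_r(g_1)u_r(g_2)$ is either $\sigma_1\sigma_2$ or zero. We will write the conditional law of $(\sigma,s,Y)$, in two ways, as a mixture of laws of the form in Lemma 2. By Cauchy–Schwarz, each way bounds $\mathrm{Corr}_D^2$ by the overall probability of an open link of size at most $D$.

Write $\bar\sigma,\bar\tau,\bar s$ for the averages of the three families of signs. For even $t$ we have $\mathbb E\bar\sigma^t\le\min(1,t/n_r)^{t/2}$, and likewise for $\bar\tau$ and $\bar s$. We also use $t!\ge(t/3)^t$ and $\min(1,\sum_{t\ge1}a^t)\le2a$.

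**First bound.** Condition also on the coarse column labels. The open triples are then the marked ones with $h_j\le2$. Given the coarse labels, triples are open independently, each with probability at most $\rho$. A link meets row 1, so

$$
\mathrm{Corr}_\infty^2\le\min(1,m/n_r). \tag{4}
$$

Links have even size. The expected number of open links of size $t$ is at most

$$
\frac{m^t}{t!}\,\mathbb E[\sigma_1\sigma_2(\bar\sigma\bar\tau\bar s)^t]\le\frac{m^t}{t!}\,\mathbb E\bar\sigma^t\,\mathbb E\bar\tau^t\,\mathbb E\bar s^t.
$$

This is at most $\big(3m/\sqrt{\max(n_rn_c,n_rL,n_cL)}\big)^t$. For $t\le D$, it is also at most $\big(3m\sqrt{D/(n_rn_cL)}\big)^t$. Summing over $t$ and combining with (4) gives

$$
\mathrm{Corr}_\infty^2\lesssim m/m_{\rm stat},\qquad\mathrm{Corr}_D^2\lesssim\sqrt D\,m/m_{\rm poly}.
$$

This proves both correlation bounds when $\tilde\kappa=1$.

**Second bound.** Suppose $\tilde\kappa>1$, so that $\tilde\kappa\delta\le1$. Put $N=n_rL$ and $\Lambda=\delta^2/\tilde\kappa^2$, and note that $\Lambda\ge\delta^4$. Fix the coarse row labels.

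Let $S_j\subset[n_r]\times[L]$ be the marked set of column $j$, and let $\eta_j=\mathbb P(h_j\le2\mid S_j)$. For a set $S$ of size $k$,

$$
\mathbb P(h_j\le2,\ S_j=S)\le\rho^k,\qquad
\mathbb P(h_j=3,\ S_j=S)\ge K_c^{-1}(\tilde\kappa\rho/2)^k(1-1/N)^N. \tag{5}
$$

In particular, $\eta_j\lesssim\tilde\kappa^{-2}$ when $k\in\{2,3\}$.

Given $\mathcal G,\sigma,s$, the vectors $(Y_e\sigma_is_l)_{e\in S_j}$ are independent over $j$. Each is a constant vector of uniform sign with probability $\eta_j$, and is uniform otherwise. We generate this law as $(\tau_j\xi_e)_e$, with a fresh uniform sign $\tau_j$, according to $k=|S_j|$.

- If $k\le1$, take $\xi_e$ uniform.
- If $k\in\{2,3\}$ and $\binom k2\eta_j\le1$, choose a uniformly random pair $e<e'$ in $S_j$. Take $\xi_e=1$ and $\mathbb E\xi_{e'}=\binom k2\eta_j$, and take any remaining sign uniform. Both this construction and the required law have density $1+\eta_j\sum_{e<e'}x_ex_{e'}$ with respect to the uniform law.
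- Otherwise, take all $\xi_e=1$ with probability $\eta_j$, and all $\xi_e$ uniform with probability $1-\eta_j$.

Conditionally on the chosen pairs and alternatives, Lemma 2 applies.

Given $S_j$, column $j$ has at least two open triples with probability at most $9\eta_j^2$ if $k\in\{2,3\}$. In the third case this uses $3\eta_j>1$. If $k\ge4$, the probability is $\eta_j$. By (5), the probability that $S_j=S$ and at least two triples of column $j$ are open is

$$
\lesssim\rho^k\tilde\kappa^{-2}\quad(k=2,3),\qquad\le\rho^k\quad(k\ge4).
$$

Since $\rho=\delta/N$, both bounds are $\lesssim\Lambda N^{-k}$. Summing over $S\supseteq U$ gives, for $|U|\ge2$,

$$
\mathbb P(U\text{ is open in column }j)\le C\Lambda N^{-|U|}.
$$

These events are independent across columns.

A link of size at most $D$ meets $t\le D$ columns, each in a nonempty even set. Put $R=\bar\sigma\bar s=N^{-1}\sum_{i,l}\sigma_is_l$. Expand $\cosh R-1$ in the variables $\sigma_is_l$. Every nonempty even set $U$ appears with coefficient $N^{-|U|}$, and all coefficients are nonnegative. Every monomial in the signs has expectation 0 or 1. The expected number of open links meeting $t$ columns is therefore at most

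$$
\frac{(C\Lambda n_c)^t}{t!}\,\mathbb E[\sigma_1\sigma_2(\cosh R-1)^t]
\le\frac{(C\Lambda n_c)^t}{t!}\min\Big(1,\frac{2t}{n_r}\Big)^t\min\Big(1,\frac{2t}L\Big)^t,
$$

where we used $0\le\cosh R-1\le R^2$. Since $\Lambda n_c=m_{\rm eff}^2/n_c$, summing over $t\ge1$ yields

$$
\mathrm{Corr}_\infty^2\lesssim\frac{m_{\rm eff}^2}{n_c(n_r+L)}=\frac{m_{\rm eff}^2}{m_{\rm stat}^2}\Big(1+\frac{n_r}{n_c}\Big),\qquad
\mathrm{Corr}_D^2\lesssim\frac{Dm_{\rm eff}^2}{n_rn_cL}\le\frac{Dm_{\rm eff}^2}{m_{\rm poly}^2}\Big(1+\frac{n_r}{n_c}\Big).
$$

Here $m<n_c$, so (4) also bounds both squared correlations by $2/(1+n_r/n_c)$. Multiplying the two bounds and taking square roots proves the claimed inequalities.

**The minimax bound.** The indicators $\mathbf 1\{\hat g_i=\hat g_k\}$ and $\mathbf 1\{g_i=g_k\}$ differ on at most a fraction $2\,\mathrm{err}(\hat g)$ of the pairs $i\ne k$. Multiply by $u_r(g_i)u_r(g_k)$, average over pairs and use the exchangeability of the rows. This gives

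$$
\mathrm{Corr}_\infty\ge2/K_r^2-2\,\mathbb E_\Pi\,\mathrm{err}(\hat g).
$$

The minimax risk is therefore at least $K_r^{-2}-\mathrm{Corr}_\infty/2-\Pi(\mathcal P(\rho,\kappa)^c)$. Take $c$ small and $n_0$ large. ∎

### A.3. Proof of Theorem 2

Throughout, hidden constants depend only on $\gamma,\beta,K_r,K_c$.

**Lemma 3.** *For $v\in V$, let $\hat d_v$ be a sum of independent Bernoulli variables with mean $d_v>0$. Let $q$ be as in the definition of levelling. Put $r_v=\min(1,d_v)$ and $\tilde d_v=d_v\min\{1,q/(1+\hat d_v)\}$. With probability at least $1-6\gamma$:*

1. *$q\gtrsim1+d_{\min}$;*
2. *all but $2\gamma|V|$ nodes satisfy $\tilde d_v\gtrsim qr_v$, and these nodes satisfy $\tilde d_v\gtrsim q$ if $q\ge2$;*
3. *$\sum_v\tilde d_v^{\,p}\lesssim q^p\sum_vr_v^p$ for $p=1,2,3$.*

*Proof.* For $z\in[0,1]$ we have $\mathbb Ez^{\hat d_v}\le\exp(-d_v(1-z))$. Hence, for every integer $p\ge1$,

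$$
\mathbb E(1+\hat d_v)^{-p}\le\mathbb E\frac{p!}{(\hat d_v+1)\cdots(\hat d_v+p)}=p\int_0^1(1-z)^{p-1}\,\mathbb Ez^{\hat d_v}\,dz\le\frac{p!}{d_v^p}.
$$

Together with $d_v/(1+\hat d_v)\le d_v$, this gives

$$
\mathbb E\big[d_v/(1+\hat d_v)\big]^p\le p!\,r_v^p. \tag{6}
$$

By Markov's inequality, item 3 holds with probability at least $1-3\gamma$.

Call $v$ bad if $\hat d_v>d_v/\gamma^2$ or $1+\hat d_v<\gamma^2(1+d_v)$. By Markov's inequality and (6), this has probability at most $3\gamma^2$. So with probability at least $1-3\gamma$, fewer than $\gamma|V|$ nodes are bad. One of the $\lceil\gamma|V|\rceil$ nodes of lowest observed degree is then good, which gives item 1.

All but $2\gamma|V|$ nodes are good and have $1+\hat d_v\ge q$. For such a node, $\hat d_v\ge1$ implies $\tilde d_v\ge\gamma^2q/2$. If $\hat d_v=0$, then $q=1$ and $\tilde d_v=d_v$. This gives item 2. ∎

Let $m_*$ be $m_{\rm poly}$ under design P and $m_{\rm stat}$ under design E. In every case,

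$$
n_c\le F,\qquad n_r\le H\le m_*,\qquad HF\le m_*^2. \tag{7}
$$

**The effect of levelling.** With probability $1-o(1)$, both $J_0$ and $J_1$ contain at least $\beta n_c/3$ columns of each community. By Assumption 3, the row degrees in Step 2 have means $d_i\asymp\theta_i\Sigma$, where $\Sigma=L\sum_{j\in J_0}\phi_j$. Moreover $d_i\gtrsim m/n_r\ge1$.

Let $\tilde\theta_i$ be $\theta_i$ times the retention probability of row $i$. Put $T=n_rq/\Sigma$, with $q$ from Step 2. Lemma 3 gives $T\gtrsim n_r\theta_{\min}$ and $\sum_i\tilde\theta_i\lesssim T$. It also shows that all but $2\gamma n_r$ rows satisfy $\tilde\theta_i\gtrsim T/n_r$. Call these rows *regular*.

The row split is independent of Step 2. So with probability $1-o(1)$, each row community has $\tilde\theta$-mass $\asymp T$ in each of $I_0,I_1,I_2$. With the same probability, each has at least $\beta n_r/2$ rows in $I_1$, and $|I_0\cup I_2|\le3\gamma n_r$.

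Condition on the splits and on the entries in $J_0$. The column degrees in Step 3 are independent, with means $d_j\asymp\phi_jTL\gtrsim\delta$. Let $\tilde\phi_j$ be $\phi_j$ times the retention probability of column $j$. For $j\in J_1$ define

$$
\omega_j=\tilde\phi_jTL\asymp\tilde d_j,\qquad v_b=\sum_{j:\,h_j=b}\omega_j,\qquad w_b=\sum_{j:\,h_j=b}\omega_j^2.
$$

Cauchy–Schwarz gives $v_b^2\le n_cw_b$. We now apply Lemma 3 to the columns.

- If $q_c\ge2$, put $M=n_cq_c$ and $\kappa_0=1$.
- If $q_c=1$, put $M=n_cr_{\min}$ and $\kappa_0=\min\{\kappa,\max(1,1/\delta)\}$. In this case $\delta\lesssim d_{\min}\lesssim1$ and $r_{\max}\lesssim\kappa_0r_{\min}$.

In both cases,

$$
v_b\gtrsim M\gtrsim m\ \text{ for all }b,\qquad\sum_j\omega_j^p\lesssim n_c(\kappa_0M/n_c)^p\ \text{ for }p=1,2,3. \tag{8}
$$

Condition also on the entries in $I_0$ and their thinning in Step 2. The entries $\tilde A_l(i,j)$ with $i\in I_1\cup I_2$ and $j\in J_1$ are then independent Bernoulli variables with means $\tilde\theta_i\tilde\phi_jB_l(g_i,h_j)$.

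Let $\tilde\theta^{(a)}$ be the restriction of $\tilde\theta$ to community $a$ within $I_1$, and put $\mu_a=\tilde\theta^{(a)}/\|\tilde\theta^{(a)}\|_1$. The matrix $X^*$ with columns $X^*(:,k)=\mu_{g_k}$ belongs to $\mathcal X$ and fixes every $\mu_a$. Hence $I-X^*$ annihilates $\mathbb EW_y$, $\mathbb EV_1$ and $\mathbb EV_2$.

**Noise.** Let $Z_e$ be independent Bernoulli variables, and let $\mathcal U$ be a finite set of vectors with $|u_e|\le b_e$. Symmetrization, the sub-Gaussian maximal inequality and Jensen's inequality give

$$
\mathbb E\max_{u\in\mathcal U}\Big|\sum_eu_e(Z_e-\mathbb EZ_e)\Big|\le2\Big(2\log(2|\mathcal U|)\sum_eb_e^2\,\mathbb EZ_e\Big)^{1/2}. \tag{9}
$$

Put $\nu_f=L^{-1}\sum_{(j,l)\in f}\omega_j$. The numbers of edges from $I_1$ and from $I_2$ into the group $f$ have means $\lesssim\nu_f$ and second moments $\lesssim\nu_f+\nu_f^2$.

For sign vectors $x,\bar x$, write $x'W_y\bar x=\sum_fP_f\bar P_f$. The factor $P_f$ uses rows in $I_1$ and $\bar P_f$ uses rows in $I_2$. Their absolute values are bounded by the two edge counts. We have

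$$
x'(W_y-\mathbb EW_y)\bar x=\sum_f(P_f-\mathbb EP_f)\bar P_f+\sum_f(\mathbb EP_f)(\bar P_f-\mathbb E\bar P_f).
$$

There are at most $2^H$ triples $(x,\bar x,y)$. Apply (9) to the first sum conditionally on the entries in $I_2$, and to the second sum directly. This gives

$$
\mathbb E\max_y\|W_y-\mathbb EW_y\|_{\infty\to1}\lesssim\mathsf N,\qquad\mathsf N:=\Big(H\sum_f(\nu_f^2+\nu_f^3)\Big)^{1/2}. \tag{10}
$$

By Markov's inequality, the maximum itself is $\lesssim\mathsf N$ with probability at least $1-\gamma$.

**Signal.** Fix $X\in\mathcal X$ with $\Delta(X)>0$. Choose a sign vector $x$ such that $x'(I-X)\mu_a=\Delta(X)$ for some $a$. Define

$$
\alpha_a=T^{-1}x'(I-X)\tilde\theta^{(a)},\qquad\psi_{lb}=\alpha'B_l(:,b).
$$

Then $\|\alpha\|\gtrsim\Delta(X)$, and

$$
x'(I-X)\,\mathbb E\tilde A_l(I_1,j)=\omega_j\psi_{l,h_j}/L. \tag{11}
$$

By Assumption 2 and the bound $|\psi_{lb}|\lesssim\|\alpha\|$, some $b$ satisfies

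$$
\sum_l\psi_{lb}^2\gtrsim L\|\alpha\|^2,\qquad\sum_l|\psi_{lb}|\gtrsim L\|\alpha\|. \tag{12}
$$

For a small constant $c_0$, there is $\bar x\in[-1,1]^{I_2}$ with $\sum_{i\in I_2:\,g_i=a}\bar x_i\tilde\theta_i=c_0T\alpha_a/\|\alpha\|$ for all $a$. For this choice,

$$
x'(I-X)(\mathbb EW_y)\bar x=\frac{c_0}{\|\alpha\|}\sum_f\Big(\frac1L\sum_{(j,l)\in f}y_{jl}\,\omega_j\psi_{l,h_j}\Big)^2.
$$

This is a sum of squares, so heavy columns cannot cancel the contribution of light ones.

Under design P, keep only the columns of community $b$. Under design E with $L\le n_c$, do the same and let $y_l$ be the sign of $\psi_{lb}$. In both cases (12) gives

$$
\max_y\|(I-X)\mathbb EW_y\|_{\infty\to1}\gtrsim\|\alpha\|\,n_cw_b/F. \tag{13}
$$

Under design E with $L>n_c$, the choice $y_j=\mathbf 1\{h_j=b\}$ gives the lower bound $\|\alpha\|v_b^2/F$, up to a constant. By (8), every design satisfies

$$
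\max_y\|(I-X)\mathbb EW_y\|_{\infty\to1}\gtrsim\Delta(X)M^2/F. \tag{14}
$$

**The case $K_c\ge3$ or $q_c\ge2$.** Here $\kappa_0\le\tilde\kappa$. Every $X\in\mathcal X$ is an $\ell_1$ contraction, so multiplication by $I-X$ at most doubles $\|\cdot\|_{\infty\to1}$. Thus $\Phi(X^*)\lesssim\mathsf N$, and $\Phi(\hat X)\le\Phi(X^*)+1$ implies

$$
\max_y\|(I-\hat X)\mathbb EW_y\|_{\infty\to1}\lesssim\mathsf N+1.
$$

By (8), $\sum_f\nu_f^p\lesssim F(\kappa_0M/F)^p$ for $p=2,3$ in each design. Combining this with (14) and $M\gtrsim m$ gives

$$
\Delta(\hat X)^2\lesssim\frac{F^2}{m^4}+\frac{HF\kappa_0^2}{m^2}+\frac{H\kappa_0^3}m.
$$

If $\kappa_0>1$, then $\kappa_0m\le n_c\le F$, so the third term is at most the second. If $\kappa_0=1$, the third term is at most $m_*/m$. By (7), we conclude that $\Delta(\hat X)^2\lesssim1/C_\varepsilon$.

**The case $K_c=2$ and $q_c=1$.** Here $\delta\lesssim1$. Design E with $L>n_c$ would give $m\ge C_\varepsilon n_c$, so it cannot occur when $C_\varepsilon$ is large. Hence (13) is available. Put $\bar H=HF/n_c$, and note that $n_r+L\le2\bar H$.

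Let $\bar w_b=\sum_{j:\,h_j=b}\omega_j\mathbf 1\{\hat d_j\ge1\}$. To compare $\bar w_b$ with $w_b$, return to the randomness of Step 3 and put $R_j=d_j/(1+\hat d_j)$. When $q_c=1$, we have $\omega_j\asymp R_j$.

Both $R_j^2$ and $R_j\mathbf 1\{\hat d_j\ge1\}$ have mean $\asymp r_j^2$ and second moment $\lesssim r_j^2$. The upper bounds follow from (6) and $\pi_j:=\mathbb P(\hat d_j\ge1)\le d_j$. The lower bounds follow from $\pi_j\ge r_j/2$ and Jensen's inequality:

$$
\mathbb ER_j^2\ge\frac{d_j^2}{(1+d_j)^2},\qquad\mathbb E[R_j\mathbf 1\{\hat d_j\ge1\}]\ge\frac{d_j\pi_j^2}{\pi_j+d_j}\ge\frac{\pi_j^2}2.
$$

By (7), $\sum_{j:\,h_j=b}r_j^2\gtrsim\min(n_c,m^2/n_c)\ge\min(n_0,C_\varepsilon^2)$, which is as large as we wish. Apply Chebyshev's inequality to the two sums. Outside an event of probability $\gamma$, the condition $q_c=1$ implies

$$
w_b\asymp\bar w_b\asymp\sum_{j:\,h_j=b}r_j^2\qquad(b=1,2).
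$$

Write $v=v_1+v_2$ and $w=w_1+w_2$. Lemma 3 gives $v\lesssim n_c$ and $\sum_j\omega_j^3\lesssim w$. Consequently $\mathsf N^2\lesssim Hwn_c/F$.

The entry sums of $V_1$ and $V_2$ have large means, of orders $v$ and $w$. By Chebyshev's inequality and (9), the following hold outside an event of probability $2\gamma$:

$$
N_1\asymp v,\qquad N_2\asymp w,\qquad\|V_t-\mathbb EV_t\|_{\infty\to1}\lesssim\sqrt{\bar HN_t}\quad(t=1,2).
$$

The objective (2) is therefore $\lesssim\sqrt{\bar H}$ at $X^*$, and hence at $\hat X$. The same bound holds at $\hat X$ when $W_y,V_1,V_2$ are replaced by their means.

Take $\alpha,\psi,b$ as above for $X=\hat X$, and assume by symmetry that $b=2$. Equations (13) and (11) give

$$
w_2\|\alpha\|\lesssim\sqrt{\bar Hw}, \tag{15}
$$

$$
\frac1L\sum_l|v_1\psi_{l1}+v_2\psi_{l2}|\lesssim\sqrt{\bar Hn_c},\qquad
\frac1L\sum_l|\bar w_1\psi_{l1}+\bar w_2\psi_{l2}|\lesssim\sqrt{\bar Hw}. \tag{16}
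$$

We claim that $v_2\|\alpha\|\lesssim\sqrt{\bar Hn_c}$. If $w_2\ge w_1$, this follows from (15) and $v_2^2\le n_cw_2$.

Otherwise put $z=v_1/\bar w_1$, so that $z\sqrt w\lesssim v_1/\sqrt{w_1}\le\sqrt{n_c}$. Eliminating $\psi_{l1}$ from (16) and using (12) gives

$$
|v_2-z\bar w_2|\,\|\alpha\|\lesssim\sqrt{\bar Hn_c}.
$$

Multiplying (15) by $z$ gives $z\bar w_2\|\alpha\|\lesssim\sqrt{\bar Hn_c}$. Adding these two bounds proves the claim. Since $v_2\gtrsim m$, we obtain $\Delta(\hat X)\lesssim\sqrt{HF}/m\le1/C_\varepsilon$.

**Rounding.** Regular rows in $I_1$ have $\mu_{g_i}(i)\gtrsim1/n_r$. Every other row has $\|\hat X(:,i)-\mu_{g_i}\|_1\le2$. For large $C_\varepsilon$, Lemma 1 therefore gives

$$
\mathcal E:=\sum_{i\in I_1}\|\hat X(:,i)-\mu_{g_i}\|_1\le5\gamma n_r.
$$

In each community $a$, take as center the column closest to $\mu_a$. This choice has cost at most $2\mathcal E$ in Step 6. Hence the centers $o_i$ that the algorithm assigns to the rows satisfy $\sum_i\|o_i-\mu_{g_i}\|_1\le3\mathcal E$.

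All but $15\gamma n_r<\beta n_r/2$ rows of $I_1$ thus have $\|o_i-\mu_{g_i}\|_1<1$, and every community contains such a row. The $\mu_a$ are at mutual distance 2. So each $\mu_a$ has exactly one of the $K_r$ centers at distance less than 1, and all these rows are correctly classified.

Including $I_0\cup I_2$, the error is at most $18\gamma$. For large $n_0$, the exceptional events have total probability at most $20\gamma$. The risk is at most $38\gamma\le\varepsilon$. ∎

### A.4. Proofs of Theorem 3 and Corollary 2

Relabel the column communities so that the ratio $B(1,b)/B(2,b)$ is larger for $b=1$ than for $b=3$, and smaller for $b=2$ than for $b=3$. Give row community $a$ a degree parameter $t_a\in(0,1/2]$, with $t_1B(1,3)=t_2B(2,3)$. Put $\Gamma_b=t_1B(1,b)-t_2B(2,b)$.

Then $\Gamma_1>0=\Gamma_3>\Gamma_2$. So there are constants $p_b\ge1/\min_at_a$, for $b\ne3$, such that

$$
\sum_{b\ne3}p_b\Gamma_b=0. \tag{17}
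$$

Give column community $b\ne3$ the parameter $p_b\rho$, and give community 3 the parameter $1/n_r$. For small $c$, these parameters are admissible.

Reveal the labels of rows $2,\dots,n_r$, and test $g_1=1$ against $g_1=2$. Under either hypothesis the columns are independent and identically distributed. Let $P_b(S)$ be the probability that a column of community $b$ has neighborhood $S$ among the revealed rows. For $b\ne3$,

$$
P_b(S)\le(C\rho)^{|S|},\qquad P_b(\emptyset)=1-O(\delta),
$$

while $P_3(S)\ge\frac12(Cn_r)^{-|S|}$.

Each outcome $(A_1(1,j),S)$ has probability $\gtrsim P_3(S)/n_r$ under both hypotheses. Its two probabilities differ in absolute value by $K_c^{-1}\rho\,|\sum_{b\ne3}p_b\Gamma_bP_b(S)|$. By (17), this is $O(\rho\delta)$ for $S=\emptyset$. The $\chi^2$ divergence for one column is therefore

$$
\lesssim n_r\rho^2\Big(\delta^2+\sum_{k\ge1}\frac{(C^3\delta^2)^k}{k!}\Big)\lesssim\rho^4n_r^3.
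$$

The total Kullback–Leibler divergence is thus $\mathrm{KL}\lesssim\rho^4n_r^3n_c$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$.

Restricting to the event $g_2=1$ shows that every guess of $\mathbf 1\{g_1=g_2\}$ is wrong with probability $\gtrsim\exp(-C\rho^4n_r^3n_c)$. The same holds for every pair of rows. An estimator gets at most a fraction $2\,\mathrm{err}(\hat g)$ of the pairs wrong, which proves Theorem 3.

For Corollary 2, first suppose that $\rho^4n_r^3n_c=\delta^4n_c/n_r$ is bounded along a subsequence. Then $\delta\to0$ along it, so Theorem 3 applies. Uniform labels satisfy Assumption 1 with probability tending to one, and uniform consistency fails.

If instead $\rho^4n_r^3n_c\to\infty$, then for $\kappa=\infty$,

$$
m_{\rm eff}/m_{\rm poly}\asymp\min(\delta,\delta^2)\sqrt{n_c/n_r}\to\infty.
$$

After decreasing $\beta$, the matrix $B$ satisfies Assumption 3 and the first inequality of Assumption 2. Apply Theorem 2 with design P and with $\varepsilon\to0$ sufficiently slowly. ∎

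## References

Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.* 30.

Agterberg, J., Lubberts, Z. and Arroyo, J. (2022). Joint spectral clustering in multilayer degree-corrected stochastic blockmodels. arXiv:2212.05053.

Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* 35.

Bittorf, V., Recht, B., Ré, C. and Tropp, J. (2012). Factoring nonnegative matrices with linear programs. *NeurIPS*.

Braun, G. and Tyagi, H. (2023). Minimax optimal clustering of bipartite graphs with a generalized power method. arXiv:2205.12104.

Florescu, L. and Perkins, W. (2016). Spectral thresholds in the bipartite stochastic block model. *COLT*.

Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2018). Community detection in degree-corrected block models. *Ann. Statist.* 46.

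Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields* 165.

Ke, Z. T. and Wang, J. (2022). Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087.

Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures Algorithms* 51.

Lei, J. and Lin, K. Z. (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. *J. Amer. Statist. Assoc.* 118.

Lei, J., Zhang, A. R. and Zhu, Z. (2024). Computational and statistical thresholds in multi-layer stochastic block models. *Ann. Statist.* 52; arXiv:2311.07773.

Moitra, A., Perry, W. and Wein, A. S. (2016). How robust are reconstruction thresholds for community detection? *STOC*.

Ndaoud, M., Sigalla, S. and Tsybakov, A. B. (2022). Improved clustering algorithms for the bipartite stochastic block model. *IEEE Trans. Inform. Theory* 68.

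Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.* 2.

Qing, H. (2024). Community detection in multi-layer bipartite networks. arXiv:2405.04711.

Qing, H. (2026). Exact community recovery in bipartite networks. arXiv:2609.12445.

Rohe, K., Qin, T. and Yu, B. (2016). Co-clustering directed graphs to discover asymmetries and directional communities. *Proc. Natl. Acad. Sci.* 113.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.

Su, W., Guo, X., Chang, X. and Yang, Y. (2023). Spectral co-clustering in multi-layer directed networks. arXiv:2307.10572.
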